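# Sharp Horizon Dependence of Array-RQMC for Monotone Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Array-RQMC simulates $n$ copies of a Markov chain, sorting them at each step and advancing them with a low-discrepancy point set. We ask for how many steps $t$ it keeps its advantage over Monte Carlo when the chain need not mix. We consider real-valued chains whose transition maps are nondecreasing in the state and in each of the $d$ uniforms used per step, and we find the worst case over this class, jointly in $n$ and $t\ge2$, up to constant factors.

With base-2 nets of fixed quality, scrambled in all $d+1$ coordinates, the largest variance of the empirical distribution function has order $n^{-1}\min\{1,(t\log^d t/n)^{1/(d+1)}\}$. No chain-independent choice of uniformly distributed points, independent across steps, does better. For a fixed sequence of such nets, the largest Kolmogorov error has order $\min\{1,(t^{1+d/2}/n)^{1/(d+1)}\}$, and no deterministic points do better. Scrambled nets thus beat the Monte Carlo rate uniformly over the class exactly when $t=o(n/\log^d n)$, whereas stratified sampling can lose its advantage after $n^{1/(d+1)}$ steps. For Sobol' points with $d=1$, we also show that leaving the sorting coordinate unscrambled makes the worst-case variance grow faster with $t$.

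**Keywords:** Array-RQMC, stochastic monotonicity, scrambled nets, time horizon, lower bounds.

## 1 Introduction

Quasi-Monte Carlo methods have difficulty with long Markov chain simulations, because the dimension of the integral grows with the number of steps. The array-RQMC method of L'Ecuyer, Lécot, and Tuffin (2008), hereafter LLT, keeps the dimension fixed by sorting $n$ copies of the chain at each step. Although the method is meant for long runs, most of its theory fixes the horizon and lets $n\to\infty$. We ask how long a run $n$ copies can support.

**Markov Chain Setting.** Let
$$X_0=x_0,\qquad X_j=\varphi_j(X_{j-1},\mathbf U_j),$$
where the $\mathbf U_j$ are independent and uniform on $[0,1)^d$ and the state space $\mathcal X$ is a subset of $[-\infty,\infty]$. All maps are assumed measurable. The chain is *monotone* if each $\varphi_j$ is nondecreasing in the state and in each coordinate of $\mathbf u$. For $d=1$ this covers every stochastically increasing chain simulated by inversion. It also covers the Lindley recurrence, if service times increase and interarrival times decrease with their uniforms.

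We write $F_t$ for the distribution function of $X_t$, $\hat F_t$ for the empirical distribution function of the $n$ copies, and $\Delta_t=\sup_z|\hat F_t(z)-F_t(z)|$.

**Earlier Bounds.** For monotone chains with $d=1$, LLT prove that $\Delta_t\le 2tn^{-1/2}$ if each of the $n$ equal subsquares of the unit square contains one point. Under stratified sampling they prove that $\mathrm{Var}[\hat F_t(z)]\le tn^{-3/2}/2$. (These are Corollary 7 and Proposition 9 in the version of August 2006.) Both bounds lose their force near $t=\sqrt n$. LLT observe that nets perform far better than stratification, but they also note that nets do not improve the exponent of $n$ in their one-step error bound.

L'Ecuyer et al. (2018) survey subsequent results and experiments. Gerber and Chopin (2015) prove an $o(1/n)$ variance at a fixed horizon for multidimensional states. Du et al. (2026) obtain explicit rates with scrambled nets, including $n^{-3/2}$ for inversion. Their main bounds add one term for each step, and the consequence they draw for growing horizons requires a strict contraction. We know of no earlier result giving the true dependence on $t$ for monotone chains.

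**Results.** Put $s=d+1$ and, for $t\ge2$,
$$\lambda(n,t)=\min\Big\{1,\Big(\frac{t\log^d t}{n}\Big)^{1/s}\Big\},\qquad \rho(n,t)=\min\Big\{1,\Big(\frac{t^{1+d/2}}{n}\Big)^{1/s}\Big\}.$$
All nets below are in base 2, have fixed quality, and have one point in each interval $[i/n,(i+1)/n)$ of the first coordinate, as Sobol' nets do. Over monotone chains, we prove the following.

- With fully scrambled nets, the largest variance of $\hat F_t(z)$ has order $\lambda(n,t)/n$. This is optimal among all chain-independent choices of uniformly distributed points that are independent across steps (Propositions 5 and 9).
- With any fixed sequence of nets, the largest $\Delta_t$ has order $\rho(n,t)$. This is optimal among all deterministic points (Propositions 4 and 11). For $d=1$ the bound is $O(t^{3/4}n^{-1/2})$.
- The linear growth in the LLT bounds cannot be improved under their assumptions (Proposition 8).

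Table 1 compares three constructions for $d=1$. They have the same exponent of $n$, and it is the horizon that separates them. Its second row is the construction used in the experiments of LLT.

Table 1: Order of the largest variance of $\hat F_t(z)$ over monotone chains, for $d=1$ and $t\ge2$. Here $\kappa$ is a small constant, and the upper bound in the first row is due to LLT.

| Points | Variance | Range | Propositions |
|---|---|---|---|
| Stratified sample | $t\,n^{-3/2}$ | $t\le\sqrt n$ | 8 |
| Sobol', second coordinate scrambled | $t^{3/4}n^{-3/2}$ | $t\le\kappa n^{2/5}$ | 7, 12 |
| Sobol', both coordinates scrambled | $(t\log t)^{1/2}n^{-3/2}$ | $t\log t\le n$ | 5, 9 |

**Method.** The variance of a bounded terminal cost is shared among the $t$ steps, so in a long run most steps integrate a function of small variance. A fixed grid cannot exploit this. A net can, because it is equidistributed over boxes of all shapes, and the analysis may choose a different shape in each region.

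Several ingredients are standard. Decomposing the error through value functions is usual for particle methods and is also done by Du et al. (2026). For fixed $t$, the variance exponent $1+1/s$ is the one known for discontinuous integrands (He and Wang, 2015). The lower bounds use indistinguishable inputs in the manner of Bakhvalov (1959), as applied to monotone functions by Papageorgiou (1993). Our contribution is the dependence on $t$.

## 2 The Algorithm and Its Designs

All copies start at $x_0$. At step $j$, the states are sorted as $X_{(0),j-1}\le\dots\le X_{(n-1),j-1}$ and advanced by
$$X_{i,j}=\varphi_j(X_{(i),j-1},\mathbf u_{i,j}),\qquad 0\le i<n.$$
We call the family $(\mathbf u_{i,j})$ a *design*. It may depend on $n$, $t$ and $d$, but not on the chain. A *deterministic design* is an arbitrary fixed family. In a *randomized design*, each $\mathbf u_{i,j}$ is uniform on $[0,1)^d$ and different steps are independent.

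A *dyadic box* is a product of intervals $[a2^{-k},(a+1)2^{-k})$. A set of $n=2^m$ points is a $(q,m,s)$-net if every dyadic box in $[0,1)^s$ of volume $\nu=2^q/n\le1$ contains exactly $2^q$ points. We write $|A|$ for volume and $\gamma=d/s$. The positive constants $C$ and $\kappa$ depend only on $d$ and $q$, unless stated otherwise, and may change from line to line.

**Assumption 1** *The chain is monotone.*

**Assumption 2** *For each $j$ there are $v_{i,j}\in[i/n,(i+1)/n)$ such that the points $(v_{i,j},\mathbf u_{i,j})$ form a $(q,m,s)$-net.*

**Assumption 3** *The design comes from nets as in Assumption 2 by a nested uniform scramble of all $s$ coordinates, independently at each step, followed by sorting the points on their first coordinate.*

Such a design is randomized and satisfies Assumption 2 almost surely. For designs that do not come from nets, put $v_{i,j}=(i+0.5)/n$. The integration error at step $j$ is
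$$e_j(h)=\frac1n\sum_{i=0}^{n-1}h(v_{i,j},\mathbf u_{i,j})-\int_{[0,1)^s}h .$$
Under Assumption 3, every square-integrable $h$ satisfies
$$E[e_j(h)^2]\le 2^q3^s\|h\|_2^2/n \tag{1}$$
(Owen, 1998; see also Pan and Owen, 2021). Our arguments depend on the scramble only through the net property and the joint laws of pairs of points. The linear scramble with digital shift of Matoušek (1998), taken to infinite precision, may therefore be used instead.

Let $\mathcal M$ be the class of functions $f(v,\mathbf u)$ from $[0,1)^s$ to $[0,1]$ that are nondecreasing in each coordinate and depend on $v$ only through $\lfloor nv\rfloor$. For $f\in\mathcal M$ define
$$\bar f(v)=\int f(v,\mathbf u)\,d\mathbf u,\qquad f^\circ=f-\bar f,\qquad w(f)=\|f^\circ\|_2^2\le\tfrac14 .$$
Since $e_j(\bar f)=0$, we have $e_j(f)=e_j(f^\circ)$.

Fix a nondecreasing cost $c:\mathcal X\to[0,1]$. Let $Y=c(X_t)$ have mean $\mu$ and variance $\sigma^2$, and let $\bar Y_n$ be its average over the copies. An indicator cost gives $\bar Y_n=1-\hat F_t(z)$. Upper bounds for costs of bounded variation follow by writing them as differences of nondecreasing functions. Put
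$$g_j(x)=E[Y\mid X_j=x],\qquad f_j(v,\mathbf u)=g_j\big(\varphi_j(X_{(\lfloor nv\rfloor),j-1},\mathbf u)\big).$$

**Lemma 1** *Under Assumption 1, $f_j$ and $f_j^2$ belong to $\mathcal M$, and every design satisfies*
$$\bar Y_n-\mu=\sum_{j=1}^te_j(f_j),\qquad \sum_{j=1}^tw(f_j)\le1-\sum_{j=1}^te_j(f_j^2). \tag{2}$$
*For a randomized design, $\bar Y_n$ is unbiased and*
$$\mathrm{Var}[\bar Y_n]=\sum_{j=1}^tE[e_j(f_j)^2],\qquad E[w(f_j)]=E[g_j(X_j)^2]-E[g_{j-1}(X_{j-1})^2]. \tag{3}$$
*In particular, $\sum_jE[w(f_j)]=\sigma^2$.*

**Proof.** Backward induction shows that $g_j$ is nondecreasing, and the states are sorted, so $f_j,f_j^2\in\mathcal M$. We have $\bar f_j(v)=g_{j-1}(X_{(\lfloor nv\rfloor),j-1})$. Hence $n^{-1}\sum_ig_j(X_{i,j})$ changes by $e_j(f_j)$ at step $j$. Likewise $S_j=n^{-1}\sum_ig_j(X_{i,j})^2\in[0,1]$ satisfies
$$S_j-S_{j-1}=w(f_j)+e_j(f_j^2).$$
Summing over $j$ gives (2).

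For a randomized design, $e_j(f_j)$ and $e_j(f_j^2)$ have mean zero given the past. This gives unbiasedness and the variance formula. Unbiasedness for the cost $g_j^2$ at horizon $j$ gives $E[S_j]=E[g_j(X_j)^2]$, and the last identity follows. □

## 3 Convergence

We need one-step bounds that become small with $w(f)$. We obtain them by partitioning the cube in a way adapted to $f$. The partition is used only in the analysis.

### 3.1 Partitions Adapted to a Monotone Function

The dyadic intervals $[2^{-r},2^{1-r})$ and $[1-2^{1-r},1-2^{-r})$, for $r\ge2$, partition $(0,1)$. Let $\mathcal Q$ be the family of products of $d$ such intervals. For every $\theta>0$,
$$\sum_{Q\in\mathcal Q}|Q|^\theta<\infty. \tag{4}$$
We denote the lower and upper corners of a box $R$ by $\mathbf a_R$ and $\mathbf b_R$. For $f\in\mathcal M$ and $Q\in\mathcal Q$, let $\omega_Q(v)$ be the supremum of $|f^\circ(v,\cdot)|$ on the closure of $Q$, and put
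$$w_Q=|Q|\int_0^1\omega_Q(v)^2\,dv\le|Q| .$$

**Lemma 2** *We have $\sum_Qw_Q\le2^dw(f)$.*

**Proof.** Form $Q^+$ and $Q^-$ by replacing every side of $Q$ with the next interval on its right or on its left, respectively. Both maps are bijections of $\mathcal Q$, and $|Q|\le2^d|Q^\pm|$. By monotonicity,
$$\omega_Q(v)^2\le f^\circ(v,\mathbf b_Q)_+^2+f^\circ(v,\mathbf a_Q)_-^2\le\frac1{|Q^+|}\int_{Q^+}f^\circ(v,\mathbf u)_+^2\,d\mathbf u+\frac1{|Q^-|}\int_{Q^-}f^\circ(v,\mathbf u)_-^2\,d\mathbf u .$$
Multiply by $|Q|$, sum over $Q$, and integrate over $v$. □

**Lemma 3** *Let $p\in\{1,2\}$, let $Q\in\mathcal Q$ with $|Q|\ge\nu$, and put $y=\nu^{-1}|Q|\int_0^1\omega_Q^p\,dv$. Then $[0,1)\times Q$ has a partition into dyadic boxes $B$ of volume $\nu$ with*
$$\sum_B(\operatorname{osc}_Bf^\circ)^p\le C\max(1,y)^\gamma ,$$
*where osc denotes supremum minus infimum.*

**Proof.** Let $M$ be the largest power of 2 not exceeding $\max(1,y)^{1/s}$. Then $M^d\le\max(1,y)\le|Q|/\nu$. Cut every side of $Q$ into $M$ equal parts, giving $M^d$ boxes $R$. Cut $[0,1)$ into dyadic intervals $J$ of length $M^d\nu/|Q|$. Each $J\times R$ is dyadic and has volume $\nu$.

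For every $v\in J$, monotonicity gives $\operatorname{osc}_{J\times R}f^\circ\le\alpha_{J,R}+\beta_R(v)$, where
$$\alpha_{J,R}=\operatorname{osc}_Jf(\cdot,\mathbf a_R)+\operatorname{osc}_Jf(\cdot,\mathbf b_R)+\operatorname{osc}_J\bar f,\qquad \beta_R(v)=f(v,\mathbf b_R)-f(v,\mathbf a_R).$$
For each $R$ we have $\sum_J\alpha_{J,R}\le3$, so $\sum_{J,R}\alpha_{J,R}^p\le3^pM^d$.

The boxes $R$ form at most $dM^{d-1}$ diagonal chains, in which the upper corner of one box is the lower corner of the next. Along a chain, the nonnegative numbers $\beta_R(v)$ telescope to at most $2\omega_Q(v)$. Thus $\sum_R\beta_R(v)^p\le2^pdM^{d-1}\omega_Q(v)^p$. Averaging over $v\in J$ and summing over $J$, we get
$$\sum_{J,R}(\operatorname{osc}_{J\times R}f^\circ)^p\le2^{p-1}\big(3^pM^d+2^pd\,y/M\big).$$
The choice of $M$ gives the result. □

### 3.2 Worst-Case Error Bounds

**Proposition 4** *Under Assumptions 1 and 2, $|\bar Y_n-\mu|\le C\rho(n,t)$ for every nondecreasing $c:\mathcal X\to[0,1]$. In particular, $\Delta_t\le C\rho(n,t)$.*

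**Proof.** We first show that every $f\in\mathcal M$ satisfies
$$|e_j(f)|\le C\big(n^{-1/s}w(f)^{\gamma/2}+(m+1)^d/n\big). \tag{5}$$
In each coordinate of $\mathbf u$, merge the intervals of length less than $2^{-m-1}$, together with the point 0, into two end intervals of length $2^{-m-1}$. This partitions $[0,1)^d$ into $(2m+2)^d$ dyadic boxes $Q$. If $|Q|<\nu$, then $[0,1)\times Q$ contains at most $2^q$ points and contributes at most $2\nu$ to $|e_j(f^\circ)|$.

If $|Q|\ge\nu$, then $Q\in\mathcal Q$, and we apply Lemma 3 with $p=1$. By the Cauchy–Schwarz inequality and Lemma 2, $\nu y\le(2^dw(f)|Q|)^{1/2}$. Each box $B$ contributes at most $\nu\operatorname{osc}_Bf^\circ$, so $[0,1)\times Q$ contributes at most
$$C\nu+C\nu^{1/s}(w(f)|Q|)^{\gamma/2}.$$
Summing over $Q$ with (4) proves (5).

We may now assume that $\rho=\rho(n,t)<1$. Then $t<n$ and $\rho=t^{1-\gamma/2}n^{-1/s}$, so
$$t(m+1)^d/n=\rho\,(\sqrt t/n)^\gamma(m+1)^d\le C\rho .$$
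Let $W=\sum_jw(f_j)$. Squaring is 2-Lipschitz on $[0,1]$, so $w(f_j^2)\le4w(f_j)$. From (5) and Hölder's inequality,
$$\sum_j\big(|e_j(f_j)|+|e_j(f_j^2)|\big)\le C\rho\,(1+W^{\gamma/2}).$$
The second part of (2) gives $W\le1+C(1+W^{\gamma/2})$. Since $\gamma/2<1$, this forces $W\le C$. The first part of (2) completes the proof. □

### 3.3 Variance Bounds

Let $\psi(w)=(w\log(1/w))^\gamma$, with $\psi(0)=0$. This function is concave and increasing on $[0,1/4]$.

**Proposition 5** *Under Assumptions 1 and 3, for $t\ge2$ and every nondecreasing $c:\mathcal X\to[0,1]$ with $\sigma>0$,*
$$\mathrm{Var}[\bar Y_n]\le C\,\frac{\sigma^2}n\min\Big\{1,\Big(\frac{t\log^d(t/\sigma^2)}{n\sigma^2}\Big)^{1/s}\Big\}\le C\,\frac{\lambda(n,t)}n .$$

**Proof.** We claim that every fixed $f\in\mathcal M$ satisfies
$$E[e_j(f)^2]\le Cn^{-1-1/s}\psi(w(f)). \tag{6}$$
Write $w=w(f)$, which we may assume positive. For each of the finitely many $Q$ with $w_Q\ge\nu$, take the partition of Lemma 3 with $p=2$, for which $y=w_Q/\nu$. Let $\phi$ equal the average of $f^\circ$ on each box of these partitions, and zero elsewhere. The net integrates $\phi$ exactly. Moreover,
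$$\|f^\circ-\phi\|_2^2\le C\sum_{w_Q\ge\nu}\nu\,(w_Q/\nu)^\gamma+\sum_{w_Q<\nu}w_Q\le C\nu^{1/s}\sum_Qw_Q^\gamma .$$

At most $C\log^d(1/w)$ boxes have $|Q|\ge w^2$. By Hölder's inequality and Lemma 2, they contribute at most $Cw^\gamma\log^{d(1-\gamma)}(1/w)=C\psi(w)$ to the last sum. The other boxes satisfy $w_Q^\gamma\le|Q|^\gamma\le w^\gamma|Q|^{\gamma/2}$, so by (4) they contribute at most $Cw^\gamma\le C\psi(w)$. Applying (1) to $f^\circ-\phi$ proves (6).

Now apply (6) conditionally on the past. Lemma 1 and Jensen's inequality give
$$\mathrm{Var}[\bar Y_n]\le Cn^{-1-1/s}\sum_{j=1}^tE[\psi(w(f_j))]\le Cn^{-1-1/s}\,t\,\psi(\sigma^2/t).$$
Applying (1) directly to $f_j^\circ$ gives $\mathrm{Var}[\bar Y_n]\le C\sigma^2/n$. These two bounds make up the first inequality. The second follows from $\sigma^2\le1/4$ and the monotonicity of $\psi$. □

The argument also covers exit probabilities with an unbounded number of steps. Here stopped copies remain at the two ends of the array.

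**Corollary 6** *Let Assumptions 1 and 3 hold, with absorbing states $\pm\infty$ and absorption time $\tau$. Suppose that $P[\tau\ge j]\le Kj^{-a}$ for all $j\ge1$, where $a>1/d$. Then the fraction of copies absorbed at $+\infty$ has variance $O(n^{-1-1/s})$, with a constant depending only on $d,q,K,a$.*

**Proof.** Let $Y$ be the indicator of absorption at $+\infty$. Its value functions $g_j$ are nondecreasing, and (3) holds with $t=\infty$ by bounded convergence. For $T=2^r$,
$$\sum_{j\ge T}E[w(f_j)]=E\big[\mathrm{Var}[Y\mid X_{T-1}]\big]\le P[\tau\ge T]/4 .$$
By (6) and concavity, the steps $T\le j<2T$ contribute at most $Cn^{-1-1/s}\,T\psi\big(P[\tau\ge T]/(4T)\big)$. This is $O\big(n^{-1-1/s}\,2^{r(1-ad)/s}(r+1)^\gamma\big)$, which is summable over $r$. □

### 3.4 Leaving the First Coordinate Unscrambled

The algorithm uses the first coordinate only to order the points, and the experiments of LLT do not randomize it. For $d=1$ their Sobol' designs have the following form.

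**Assumption 4** *We have $d=1$ and $n=2^m$. Write $i=\sum_ri_r2^r$ in binary. The $i$th unscrambled point has binary digits $i_0,i_1,\dots$ (natural order) or $i_0\oplus i_1,\,i_1\oplus i_2,\dots$ (Gray code order). At each step, an independent nested uniform scramble of these points gives the $u_{i,j}$.*

In either order, Assumption 2 holds with $q=0$.

**Proposition 7** *Under Assumptions 1 and 4, $\mathrm{Var}[\bar Y_n]\le Ct^{3/4}n^{-3/2}$ for every $t\ge1$ and every nondecreasing $c:\mathcal X\to[0,1]$.*

**Proof.** Fix $f\in\mathcal M$ and a step $j$, and write $w=w(f)$. For a dyadic interval $I$, let $h_I$ equal $1$ on its right half, $-1$ on its left half, and $0$ elsewhere. Put
$$\xi_I(i)=\frac1{|I|}\int f(i/n,u)h_I(u)\,du\in[0,\tfrac12],\qquad H_I=\sum_i\xi_I(i)h_I(u_{i,j}).$$
The Haar expansion gives $ne_j(f)=\sum_IH_I$ in $L^2$. Swapping the two halves of $I$ preserves the law of the points and changes the sign of $H_I$. It leaves $H_{I'}$ unchanged if $I'\ne I$ and $|I'|\ge|I|$. Therefore
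$$n^2E[e_j(f)^2]=\sum_IE[H_I^2]. \tag{7}$$

If $|I|\ge2/n$, each aligned block of $2/|I|$ ranks has one point in each half of $I$. So $|H_I|$ is at most the total variation of $\xi_I$, which is at most 1. If $|I|\le1/n$, then $I$ contains at most one point, and again $|H_I|\le1$. It follows that
$$E[H_I^2]\le\min\{1,E|H_I|\}\le\min\Big\{1,\ |I|\sum_i\xi_I(i)\Big\}.$$

Fix $Q\in\mathcal Q$ and put $y=n|Q|\int\omega_Q\le n(2w|Q|)^{1/2}$. Over the $2^k$ intervals $I\subseteq Q$ of length $2^{-k}|Q|$, we have $\sum_I\xi_I(i)\le\omega_Q(i/n)$. These intervals contribute at most $\min\{2^k,2^{-k}y\}$ to (7), and the sum over $k$ is at most $4\sqrt y$.

Every remaining dyadic interval has 0 or 1 as an endpoint. It contributes at most $\min\{1,n(w|I|)^{1/2}\}\le n^{1/2}(w|I|)^{1/4}$, and there are at most two such intervals of each length. Summing everything gives $E[e_j(f)^2]\le Cn^{-3/2}w^{1/4}$. Lemma 1 and Jensen's inequality finish the proof. □

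## 4 Extremal Chains

We now show that these bounds are sharp. Each example uses at most $t$ steps and is completed to horizon $t$ by the monotone map $\varphi_j(x,\mathbf u)=x$. A subset of $[0,1)^s$ is an *up-set* if its indicator is nondecreasing in each coordinate, and a *down-set* if its complement is an up-set.

### 4.1 A Two-State Chain

Let $n=M^s$ with $M\ge4$. A *stratified design* takes one point in each subcube of side $1/M$ and sorts the points on their first coordinate.

**Proposition 8** *There is a monotone chain with the following properties. If the points are independent and uniform in their subcubes, and independent across steps, then $\mathrm{Var}[\hat F_t(0)]\ge\min\{1,t/M\}/(64n)$. If they are the centers of the subcubes, then $\Delta_t\ge\min\{1,t/M\}/4$.*

**Proof.** The chain starts at 1. At each of the first $T=\min(t,M)$ steps, it is killed (sent to the absorbing state 0) if $u_1<1/(2M)$. With centers, no copy is killed, and $\Delta_t=1-(1-1/(2M))^T\ge T/(4M)$.

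For random points, take $c(x)=x$, so that $g_j(0)=0$ and $g_j(1)\ge1/2$. The ranks form $M$ blocks of size $M^d$ that receive independent inputs. In a block whose copies are all alive, the number killed is $\mathrm{Bin}(M^{d-1},1/2)$. The live copies occupy the top ranks, so the expected number of such blocks is at least $M/2-1\ge M/4$. By (3),
$$\mathrm{Var}[\hat F_t(0)]\ge\frac T{n^2}\cdot\frac14\cdot\frac M4\cdot\frac{M^{d-1}}4=\frac T{64nM}.\qquad\square$$

### 4.2 Killing Below a Hyperbola

The logarithm in $\lambda(n,t)$ comes from killing regions that have small volume but a long boundary.

**Proposition 9** *For $n\ge1$, $t\ge2$, and every randomized design, there are a monotone chain and a $z$ with $\mathrm{Var}[\hat F_t(z)]\ge\kappa\lambda(n,t)/n$.*

**Proof.** For $n$ below any fixed threshold $n_0(d)$, kill the chain once, with probability $1/(2n)$. The number killed is an integer with mean $1/2$, so its variance is at least $1/4$. This suffices, and we assume from now on that $n$ is large.

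*Parameters.* The function $h(L)=e^{L-1}L^{-d}$ increases on $[d,\infty)$, and $h(d)\le1$. Let $L^*>d$ solve $h(L^*)=t$, and put
$$L=\min\{L^*,\log2n\},\qquad T=\lfloor h(L)/2\rfloor,\qquad \theta=(e^L/(2n))^{1/s},\qquad R=\lceil L/\theta\rceil .$$
For large $n$ we have $L\ge d$ and $h(L)\ge2$, so $h(L)/4\le T\le t/2$. Since $e^{L^*}=et(L^*)^d$ and $L^*\ge\log t$, we also have $\lambda(n,t)\le\theta\le1$.

For a vector $\mathbf a$ of $s$ nonnegative integers, let $B_{\mathbf a}=\prod_l[e^{-(a_l+1)\theta},e^{-a_l\theta})$. The *layer* consists of the boxes with $\sum_la_l=R$. Their number is $J\ge(L/\theta)^d/d!$, and their common volume is $b=e^{-R\theta}(1-e^{-\theta})^s$. Hence
$$\kappa/n\le b\le1/(2n),\qquad TJ\ge\kappa n\theta . \tag{8}$$

*The chains.* For $k=1,\dots,T$, let $D_k$ contain all points outside $\bigcup_{\sum a_l\le R}B_{\mathbf a}$, together with those boxes of the layer for which a sign $\epsilon_{k,\mathbf a}$ equals $+1$. For any choice of signs, $D_k$ is a down-set. The product of the coordinates is less than $e^{-L}$ on $D_k$, so
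$$|D_k|\le e^{-L}\sum_{r=0}^d\frac{L^r}{r!}\le\frac1{h(L)}\le\frac1{2T}.$$

The chain lives on $\{-1\}\cup[0,1)$, starts at 0, and has $-1$ as an absorbing state. At step $2k-1$, a live state is replaced by $u_1$. At step $2k$, a live state $x$ goes to $-1$ if $(x,\mathbf u)\in D_k$, and to 0 otherwise. This chain is monotone, and its survival probability is $\mu_\epsilon=\prod_k(1-|D_k|)$. Changing one sign from $-1$ to $+1$ lowers $\mu_\epsilon$ by at least $b/2$.

*The unseen signs.* Choose the signs independently and uniformly, independently of the design. Call $(k,\mathbf a)$ *visited* if some live copy has $(x,\mathbf u)\in B_{\mathbf a}$ at step $2k$. For fixed signs, the expected number of such copies is at most $nb\le1/2$, by unbiasedness. So the number $N$ of unvisited pairs has mean at least $TJ/2$.

Let $\mathcal G$ be generated by the design, the visited pairs, and their signs. Changing unvisited signs does not change the run. Hence the surviving fraction $\bar Y_n$ is $\mathcal G$-measurable, and the unvisited signs are independent and uniform given $\mathcal G$. Each of them satisfies $|E[\mu_\epsilon\epsilon_{k,\mathbf a}\mid\mathcal G]|\ge b/4$. By Bessel's inequality and (8),
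$$E[(\bar Y_n-\mu_\epsilon)^2]\ge E\big[\mathrm{Var}[\mu_\epsilon\mid\mathcal G]\big]\ge\frac{b^2E[N]}{16}\ge\frac{\kappa\theta}n .$$
Some fixed choice of signs attains this bound, and for it the mean square error equals $\mathrm{Var}[\hat F_t(-1)]$. □

### 4.3 A Birth Chain

For deterministic points, we hide a small drift in a random walk. The next lemma provides the room for it.

**Lemma 10** *Let $N\ge1$, let $P\subset[0,1)^s$ have at most $N$ points, and put $\eta=N^{-1/s}/(32s)$. There are up-sets $A\subseteq A'$ with $|A|=1/2$, $|A'|=1/2+\eta$, and $P\cap A=P\cap A'$.*

**Proof.** Cut each side of $H=[0,\frac12)\times[\frac12,1)\times[0,1)^{s-2}$ into $M=\lceil(2N)^{1/s}\rceil\le4N^{1/s}$ equal parts. At least half of the cells contain no point of $P$. Group the cells into at most $sM$ layers by the sum of their indices. In some layer, the empty cells have total volume at least $1/(8sM)\ge\eta$.

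Let $A$ be the union of the cells above this layer and the box $[\frac12,1)\times[a,1)\times[0,1)^{s-2}$, where $a\in[0,\frac12]$ is chosen so that $|A|=1/2$. To obtain $A'$, add from each empty cell of the layer the part where the first coordinate is largest, with total volume $\eta$. Both sets are up-sets. □

Given up-sets $A_{k,\ell}$, define a chain on $[0,\infty)$ with $x_0=0$ by
$$\varphi_{2k-1}(x,\mathbf u)=\lfloor x\rfloor+u_1,\qquad \varphi_{2k}(\ell+y,\mathbf u)=\ell+I[(y,\mathbf u)\in A_{k,\ell}], \tag{9}$$
for $k=1,\dots,T$, integers $\ell\ge0$, and $y\in[0,1)$. This chain is monotone. The process $Z_k=X_{2k}$ moves up from level $\ell$ in cycle $k$ with probability $|A_{k,\ell}|$.

Suppose that all these volumes are $1/2$, so $Z_k\sim\mathrm{Bin}(k,1/2)$. Put $z=\lfloor T/2\rfloor$ and
$$G_k(\ell)=P[\ell+\mathrm{Bin}(T-k,\tfrac12)>z],\qquad \pi_k(\ell)=G_k(\ell+1)-G_k(\ell),\qquad p_k(\ell)=P[Z_{k-1}=\ell].$$
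Call $k$ *central* if $\min\{k,T-k+1\}\ge T/4$. At least $T/2$ values of $k$ are central. The largest probability of $\mathrm{Bin}(r,1/2)$ lies between $\frac12(r+1)^{-1/2}$ and $(r+1)^{-1/2}$. Thus, for central $k$,
$$\max_\ell\max\{p_k(\ell),\pi_k(\ell)\}\le\frac2{\sqrt T},\qquad \sum_\ell p_k(\ell)\pi_k(\ell)=P[\mathrm{Bin}(T-1,\tfrac12)=z]\ge\frac1{2\sqrt T}. \tag{10}$$

**Proposition 11** *For $n\ge1$, $t\ge2$, and every deterministic design, there is a monotone chain with $\Delta_t\ge\kappa\rho(n,t)$.*

**Proof.** Let $T=\lfloor\min\{t/2,\,n^{2/(d+2)}\}\rfloor$ and $N=Kn/\sqrt T$, where $K\ge1$ will be fixed below. With $\eta$ as in Lemma 10,
$$\eta\sqrt T=\frac{K^{-1/s}}{32s}\Big(\frac{T^{1+d/2}}n\Big)^{1/s}\le K^{-1/s}. \tag{11}$$

We build two chains of the form (9), one cycle at a time, so that they produce the same array. Before step $2k$, call level $\ell$ *heavy* if $[\ell,\ell+1)$ holds more than $N$ copies, and *light* otherwise. At most $\sqrt T/K$ levels are heavy. At a light level, apply Lemma 10 to the pairs $(y,\mathbf u)$ of its copies, and use $A$ in the first chain and $A'$ in the second. At a heavy level, both chains use one up-set of volume $1/2$. By induction, the two arrays coincide.

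The first chain gives the binomial walk $Z$. The second gives a walk $Z'$ that moves up with probability $1/2+\eta$ at light levels. Telescoping $E[G_k(Z'_k)]$ yields
$$P[Z'_T>z]-P[Z_T>z]=\eta\sum_{k=1}^TE\big[\pi_k(Z'_{k-1})\,I[Z'_{k-1}\text{ is light in cycle }k]\big].$$
The likelihood ratio of the path of $Z'$ with respect to that of $Z$ has second moment at most $(1+4\eta^2)^T$. So the total variation distance between the path laws satisfies $\delta\le\frac12(e^{4T\eta^2}-1)^{1/2}$. By (11), we can choose $K=K(d)$ such that $2/K+\delta\le1/8$.

For central $k$, the probability that $Z_{k-1}$ is heavy is at most $2/K$. By (10), the $k$th expectation is therefore at least
$$\frac1{2\sqrt T}-\frac2{\sqrt T}\Big(\frac2K+\delta\Big)\ge\frac1{4\sqrt T}.$$
The other terms are nonnegative, so the two probabilities differ by at least $\eta\sqrt T/8$. Both chains have the same $\hat F_t(z)$. One of them therefore has $\Delta_t\ge\eta\sqrt T/16\ge\kappa\rho(n,t)$. □

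### 4.4 The Cost of an Unscrambled First Coordinate

When the first coordinate is fixed, the errors made at different levels of the birth chain can be given the same sign.

**Proposition 12** *There is a $\kappa>0$ such that, under Assumption 4 and for $2\le t\le\kappa n^{2/5}$, some monotone chain and some $z$ satisfy $\mathrm{Var}[\hat F_t(z)]\ge\kappa t^{3/4}n^{-3/2}$.*

**Proof.** Use (9) with $T=\lfloor t/2\rfloor$, the cost $I[x>z]$, and $A_{k,\ell}=\{(y,u):u\ge a_{k,\ell}(y)\}$. Each $a_{k,\ell}$ will be nonincreasing with integral $1/2$, so the law of every $X_j$ is fixed in advance. Let $b$ be the largest power of 2 with $64b^2\le n/\sqrt T$. For small $\kappa$ we have $b\ge4$.

*The thresholds.* Fix a central $k$, and let $F=F_{2k-1}$, which has density $p_k(\ell)$ on $[\ell,\ell+1)$. Call $\ell$ *active* if $p_k(\ell)\ge1/(4\sqrt T)$. Since $\sum_\ell\pi_k(\ell)\le1$, (10) gives
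$$\sum_{\ell\text{ active}}\pi_k(\ell)\ge1/8. \tag{12}$$
For inactive levels, and for noncentral $k$, take $a_{k,\ell}=1/2$.

For an active $\ell$, the map $nF$ sends $[\ell+\frac38,\ell+\frac58)$ onto an interval of length at least $4b^2$. This interval contains $b/2$ intervals of the form $[4br,4br+b)$ with $r$ an integer. Name their preimages $E_{\ell,l}$, for $b/4\le l<3b/4$, with $l$ decreasing from left to right.

When $\ell+y\in E_{\ell,l}$, let $a_{k,\ell}(y)$ be the midpoint of $I_l=[l/b,(l+1)/b)$. On the rest of $[\frac38,\frac58)$, complete it to a nonincreasing function using multiples of $1/b$ in $[\frac14,\frac34]$. On $[0,\frac38)$ use the values $1$ and $\frac34$, and on $[\frac58,1)$ use $\frac14$ and $0$. Moving these two outer breakpoints varies the integral continuously from at most $15/32$ to at least $17/32$, so we can make it $1/2$.

*The variance.* For $f=f_{2k}$, the Haar coefficients of Section 3.4 are
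$$\xi_{I_l}(i)=\frac12\sum_{\ell\text{ active}}\pi_k(\ell)\,I[X_{(i),2k-1}\in E_{\ell,l}].$$
Divide the ranks into $b$ classes according to the first $\log_2b$ digits of their unscrambled points. Let $\chi_i=1$ if the next digit is 0, and $\chi_i=-1$ otherwise. In both orders, $\chi_i=1$ on every interval $[4br,4br+b)$.

The scramble sends a uniformly chosen class into $I_l$, and $H_{I_l}$ equals, up to sign, the sum of $\chi_i\xi_{I_l}(i)$ over that class. By Jensen's inequality,
$$E[H_{I_l}^2]\ge\Big(\frac1b\,E\sum_i\chi_i\xi_{I_l}(i)\Big)^2. \tag{13}$$

The ranks of the copies in $E_{\ell,l}$ form an interval whose two endpoints have means $4br$ and $4br+b$. By Proposition 7, each endpoint has standard deviation at most $Ct^{3/8}n^{1/4}$. Since $b\ge n^{1/2}T^{-1/4}/16$, this is at most $b/4$ when $t\le\kappa n^{2/5}$ and $\kappa$ is small. It follows that
$$E\sum_i\chi_i\,I[X_{(i),2k-1}\in E_{\ell,l}]\ge b/2 .$$
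With (12) and (13), we get $E[H_{I_l}^2]\ge2^{-10}$. There are $b/2$ values of $l$ and at least $T/2$ central values of $k$. So (3) and (7) give
$$\mathrm{Var}[\hat F_t(z)]\ge2^{-12}\,Tb/n^2\ge\kappa t^{3/4}n^{-3/2}.\qquad\square$$

## 5 Conclusion

For monotone chains, the choice of point set determines how long array-RQMC can be guaranteed to work. A stratified sample can fall back to the Monte Carlo rate after $n^{1/(d+1)}$ steps. Fixed nets have uniformly vanishing error exactly when $t=o(n^{2/(d+2)})$. Fully scrambled nets beat the Monte Carlo rate uniformly exactly when $t=o(n/\log^dn)$, so for them $d$ affects the admissible horizon only through a logarithm. The last two thresholds are optimal among deterministic and randomized designs, respectively.

These are worst-case statements. The extremal chains are artificial, the constants are not optimized, and we report no experiments. We have not determined the order of the variance with an unscrambled first coordinate when $t$ is much larger than $n^{2/5}$ or when $d>1$. Our lower bounds apply to randomly shifted lattice rules, but our upper bounds do not, and it would be interesting to know whether lattices attain them.
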